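# Counting Principal Angles: The Closed-Loop Cost of Incremental Transfer Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental transfer identification selects, at every instant, a model that fits the data of an unknown linear system and is closest to a known similar system. We ask how large the transient is when these models control the system that generates the data. The state is measured without noise, and the largest principal angle between the two systems is assumed to stay below a stabilizability angle of the similar system. We give an explicit certainty equivalence law that stabilizes exponentially with overshoot at most $C^{r+1}$. Here $r$ counts the principal angles above any fixed level smaller than the quadratic margin of the similar system, and $C$ does not depend on the dimensions. For similar systems made of arbitrarily many identical units, the counting extends up to a critical angle and is sharp. If $r$ angles may reach a fixed supercritical level while the rest stay below a fixed subcritical level, the minimax peak over deterministic policies is $e^{\Theta(r)}$. The main tool is a jump-counting inequality for the incremental subspaces.

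## 1 Introduction

A controller often has to start operating before the plant has produced enough data to be identified. Mukesh and Chakraborty [1] proposed to fill the missing directions with those of a similar system. They represent systems by subspaces and select one that contains the available data and is closest to the similar system in the largest principal angle. In a numerical example, a gain designed for such an intermediate model stabilizes a plant that the gain of the similar system does not. This suggests closing the loop, so that each model determines the input that produces the next sample. Which feature of the pair of subspaces then determines the transient?

Without a similar system, the cost of stabilization is exponential in the dimension even in the absence of noise [2]; see also [3]. Under spectral and actuation assumptions, the dimension can be replaced, up to logarithms, by the number of unstable modes [4, 5]. The regret bounds of [6] avoid the state dimension, but depend on the input dimension and start from a stabilizing gain or an accurate model. The recent bounds of [7] exploit low rank, for matched uncertainty and with at most logarithmic dependence on the dimension. Projection estimators give exponential stability [8] by charging large prediction errors to the initial squared parameter error. That quantity grows with the dimension as soon as every mode of the similar system is slightly wrong. Most of these papers allow noise, which we do not.

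Here every mode may be unstable, the uncertainty need not be matched, and the mismatch may have full rank. We show that the transient is governed by the *number* of large principal angles. Provided that all angles stay below the stabilizability angle of Section 2, we prove the following.

1. The design quantities that respond only to $r$ large angles make $O(r)$ jumps of any fixed size along the incremental subspaces, whatever the input (Theorem 1).
2. An explicit feedback has overshoot at most $C^{r+1}$, where $r$ counts the angles above a fixed level smaller than a margin given by a semidefinite program. The constant depends only on angles (Theorem 2).
3. For networks of identical stabilizable units, the level can be any angle below a critical one. If $r$ angles may reach a fixed supercritical level, every deterministic policy has a peak exponential in $r$, for the worst network size (Theorem 3).
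4. For units with scalar state the critical angle equals the margin, so the range of Theorem 2 cannot be enlarged in general (Theorem 4).

We know of no earlier counting law of this kind, but several tools are borrowed. Jump counting comes from martingale and ergodic theory [9]. The Schatten inequality in Theorem 1 is a case of Macaev's theorem on triangular truncation [10]. We use the covariance description of gains as in [11], a weighted-space device from corona theory [12], and a division of time into good and bad intervals as in [8]. The adversary in Theorem 4 is in the spirit of [2]. No theorem of [1] is used.

## 2 Problem Setup

Unmarked norms are Euclidean or spectral, and $[X;Y]$ denotes vertical stacking.

### 2.1 True and similar system

The unknown true system is
$$x(k+1)=\Theta_Tz(k),\qquad z(k)=(x(k),u(k)),\qquad \Theta_T=[A_T\ B_T],$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\Lambda=n+m$. The similar system $\Theta_S=[A_S\ B_S]$ is known and stabilizable. Write $\mathcal G(\Theta)=\operatorname{Im}[I;\Theta]$, $\mathcal S=\mathcal G(\Theta_S)$ and $\mathcal T=\mathcal G(\Theta_T)$.

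Let $h_i=(z(i-1),x(i))$ and $\mathcal T_i=\langle h_1,\dots,h_i\rangle$, with $\mathcal T_0=\{0\}$. The incremental subspaces of [1] are
$$\mathcal H_i=\mathcal T_i+(\mathcal T_i^\perp\cap\mathcal S).\tag{1}$$

Let $d$ denote the largest principal angle. Fix orthonormal bases $Q$ of $\mathcal S$ and $Q_\perp$ of $\mathcal S^\perp$. We use three standard facts about $\Lambda$-dimensional subspaces [13].

- **(F1)** $\sin d$ is the norm of the difference of the orthogonal projectors.
- **(F2)** If $d(\mathcal S,\mathcal H)<\pi/2$, then $\mathcal H=\operatorname{Im}(Q+Q_\perp K)$ for a unique $K$. The nonzero singular values of $K$ are the tangents of the nonzero principal angles.
- **(F3)** The sines of the nonzero principal angles between $\mathcal G(\Theta)$ and $\mathcal G(\Theta')$ are the nonzero singular values of $(I+\Theta\Theta^\top)^{-1/2}(\Theta'-\Theta)(I+\Theta'^\top\Theta')^{-1/2}$.

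### 2.2 Two angles of the similar system

**Definition 1 (Stabilizability angle).** Let $\mathcal V$ consist of the complex vectors $(z,0)$ with $z\in\mathbb C^\Lambda$, and $(y,0,-\zeta y)$ with $y\in\mathbb C^n$, $|\zeta|\le1$. Define
$$\sin\beta_*=\min\{\|Q^\top v\|:\ v\in\mathcal V,\ \|v\|=1\}.$$

By the Hautus test, a $\Lambda$-dimensional subspace is the graph of a stabilizable pair exactly when no nonzero vector of $\mathcal V$ is orthogonal to it. Hence $\beta_*>0$.

**Definition 2 (Quadratic margin).** For a symmetric $\Lambda\times\Lambda$ matrix $\Sigma$, partitioned according to $(x,u)$, put $\Psi(\Sigma)=\operatorname{diag}(-\Sigma,\Sigma_{xx})$. Define
$$\sin^2\alpha_q=\max_{\Sigma\succeq0}\ \lambda_{\min}\big(QQ^\top+\Psi(\Sigma)\big).\tag{2}$$

The objective is zero at $\Sigma=0$, and it is negative unless $\Sigma\preceq I$. So there is a maximizer $\Sigma^0\preceq I$.

### 2.3 Problem formulation

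Let $\mathcal C(\alpha,\beta,r)$ be the set of systems whose principal angles with $\mathcal S$ are all at most $\beta$, with at most $r$ of them larger than $\alpha$. Write $\mathcal B(\alpha)=\mathcal C(\alpha,\alpha,0)$ for the ball of radius $\alpha$.

**Assumption 1.** $\Theta_T\in\mathcal C(\alpha,\beta,r)$, where $0<\alpha\le\beta<\beta_*$ and $r$ is unknown.

The condition $\beta<\beta_*$ is an angular counterpart of the assumption in [1] that all nearby systems are controllable. We set $\mu=\sin\beta_*-\sin\beta$.

**Problem 1.** Choose $u(k)$ causally, using (1), so that
$$\|z(k)\|\le C^{\,r+1}\rho^k\|x(0)\|\qquad(k\ge0),\tag{3}$$
with $C$ and $\rho<1$ independent of $r$ and of the dimensions. For which $\alpha$ is this possible, and is the exponential dependence on $r$ necessary?

## 3 Incremental Subspaces

### 3.1 Properties at a fixed instant

Some restriction on the angles is needed for $\mathcal H_i$ to define a model.

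**Example 1.** Let $\Theta_S=[1\ \ 3]$, $\Theta_T=[-1\ \ 3]$ and $z(0)=(1,0)$. Then $\mathcal H_1=\langle(1,0,-1),(1,0,1)\rangle$ contains $(0,0,1)$ and is not a graph. Yet $d(\mathcal S,\mathcal T)<\pi/2$, and every system within Frobenius distance $2$ of $\Theta_S$ is controllable. The existence statement of [1, Theorem 8] therefore needs a further hypothesis. □

Assumption 1 supplies one, and also gives bounds that do not depend on the dimensions.

**Lemma 1 (Uniform stabilizability).** *Let $\|K\|\le\tan\beta$ with $\beta<\beta_*$, and split $Q+Q_\perp K=[H^-;H^+]$ with $H^-$ square.*

*(i) $\|(H^-)^{-1}\|\le1/\mu$. The subspace $\operatorname{Im}(Q+Q_\perp K)$ is the graph of $\Theta=[A\ B]=H^+(H^-)^{-1}$, and $\|\Theta\|\le1/\mu$.*

*(ii) There is $\kappa$, depending only on $\mu$, such that the LQR cost matrix $X$ and gain $L$ of $\Theta$, with identity weights, satisfy*
$$X\preceq\kappa I,\qquad\|(A+BL)^t\|^2\le\kappa(1-1/\kappa)^t.\tag{4}$$

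*Proof.* See Appendix A.1. ∎

From now on, $K$ is the matrix that represents $\mathcal T$ in (F2).

**Lemma 2.** *Let $P_i$ be the orthogonal projector onto $Q^\top\mathcal T_i$, and put $K_i=KP_i$. Then $0=P_0\preceq P_1\preceq\cdots$ and*
$$\mathcal H_i=\operatorname{Im}(Q+Q_\perp K_i).$$
*Consequently $\mathcal H_i=\mathcal G(\Theta_i)$ for some $\Theta_i=[A_i\ B_i]\in\mathcal C(0,\beta,i)$, and $x(k+1)=\Theta_iz(k)$ for all $k<i$.*

*Proof.* We have $\mathcal T_i=(Q+Q_\perp K)\operatorname{Im}P_i$. A vector $Qw$ is orthogonal to this subspace exactly when $P_iw=0$. This gives the formula. The rest follows from Lemma 1, $\|K_i\|\le\|K\|$, $\operatorname{rank}K_i\le i$ and $\mathcal T_i\subseteq\mathcal H_i$. ∎

**Lemma 3.** *If $0<\alpha<\beta_*$, and some $F$ and $Y\succ0$ satisfy $(A+BF)Y(A+BF)^\top\prec Y$ throughout $\mathcal B(\alpha)$, then $\alpha\le\alpha_q$. Moreover $0<\alpha_q\le\beta_*$.*

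*Proof.* Put $\Sigma=[I;F]Y[I;F]^\top$ and $\Omega=\sin^2\alpha\,I-QQ^\top$. A nonzero $v$ with $v^\top\Omega v\ge0$ has the form $Q_\perp y-Qw$ with $\|w\|\le\tan\alpha\,\|y\|$. It is orthogonal to $\operatorname{Im}(Q+Q_\perp yw^\top/\|y\|^2)$, which by Lemma 1 is the graph of some $\Theta\in\mathcal B(\alpha)$. Thus $v=(-\Theta^\top b,b)$ for some $b$, and $v^\top\Psi(\Sigma)v\ge0$ by hypothesis.

Since $\Omega$ has a positive eigenvalue, the S-lemma [14] gives $\Psi(\Sigma)\succeq t\Omega$ for some $t\ge0$. Here $t>0$, because $\Psi(\Sigma)$ has a negative eigenvalue. Using $\Sigma/t$ in (2) proves $\alpha\le\alpha_q$.

The hypothesis holds for small $\alpha$ by continuity, so $\alpha_q>0$. Finally, $v^*\Psi(\Sigma^0)v\le0$ on $\mathcal V$, so $\alpha_q\le\beta_*$. ∎

### 3.2 Properties under increasing data

The models $\Theta_i$ can change appreciably at each of $n$ steps even when $r=0$ (Example 2). We now isolate the functions of the model that cannot.

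Fix the four angles $\alpha,\beta,\alpha_q,\beta_*$. An *instance* consists of systems $\Theta_S,\Theta_T$ of any dimensions and an integer $r$ satisfying Assumption 1 with these angles, choices of $Q,Q_\perp,\Sigma^0$, and any trajectory of $\Theta_T$. A *family* $\Phi$ assigns a sequence of matrices $\Phi_0,\Phi_1,\dots$ to each instance. "Uniformly" refers to all instances and all $i$.

**Definition 3.** A *word* is a family
$$\Phi_i=M_0P_iM_1P_i\cdots P_iM_\ell,$$
where $\ell\ge0$ is the same for all instances, and the $M_a$ are uniformly bounded and independent of $i$. A word is *thin* if one of the $M_a$ has rank at most $r$. A family is *tame* if it is a uniform limit of finite sums of words, and *thin* if it is a uniform limit of finite sums of thin words.

The following rules are immediate from the definition and polynomial approximation.

- Both classes are closed under sums, transposes, taking or assembling blocks, and uniform limits.
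- A product of tame families is tame. It is thin if one factor is thin.
- If $\Phi,\Phi'$ are tame and symmetric and $f$ is continuous, then $f(\Phi)$ is tame. If $\Phi-\Phi'$ is thin, so is $f(\Phi)-f(\Phi')$.
- A uniformly bounded inverse of a tame family is tame, since $\Phi^{-1}=(\Phi^\top\Phi)^{-1}\Phi^\top$.

**Lemma 4.** *The models $\Theta_i$ and their LQR gains $L_i$ are tame. If $f$ is continuous and vanishes on $[0,\tan^2\alpha]$, then $f(K_iK_i^\top)$ is thin.*

*Proof.* Lemmas 1 and 2 show that $\Theta_i$ is tame. Let $X_i^{(t)}$ be the $t$-th iterate of its Riccati recursion, started at $\kappa I$. Each iterate is tame, and is the optimal cost matrix for horizon $t$ with terminal weight $\kappa I\succeq X_i$. Using the feedback $L_i$ as a competitor gives
$$0\preceq X_i^{(t)}-X_i\preceq\kappa\|(A_i+B_iL_i)^t\|^2I.$$
By (4) the convergence is uniform. Hence $X_i$ and $L_i=-(I+B_i^\top X_iB_i)^{-1}B_i^\top X_iA_i$ are tame.

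By the singular value decomposition, $K=K'+K''$ with $\operatorname{rank}K'\le r$ and $\|K''\|\le\tan\alpha$. The difference $KP_iK^\top-K''P_iK''^\top$ is thin, and $f(K''P_iK''^\top)=0$. ∎

Let $J_\varepsilon(\Phi)$ be the largest $J$ for which there are times $s_1<t_1\le s_2<t_2\le\dots\le s_J<t_J$ with $\|\Phi_{t_j}-\Phi_{s_j}\|>\varepsilon$ for all $j$.

**Theorem 1 (Few jumps).** *For every thin family $\Phi$ and every $\varepsilon>0$, there is $C$ such that $J_\varepsilon(\Phi)\le Cr$ in every instance.*

*Proof.* Approximate $\Phi$ within $\varepsilon/4$ by a finite sum of thin words. A jump of $\Phi$ forces a jump of a fixed size in one of the summands. It therefore suffices to treat one thin word with all $\|M_a\|\le1$.

Let $M_b$ have rank at most $r$. Pass from $\Phi_s$ to $\Phi_t$ by replacing one $P_s$ at a time by $P_t$, working from the two ends towards $M_b$. Up to transposition and multiplication by contractions, each of the $\ell$ differences is $(P_t-P_s)V_sU$. Here $U$ is $M_b$ or $M_b^\top$, and $V$ is a word with contractive coefficients and at most $\ell$ projectors. So it suffices to bound, for one such pair $V,U$, the number $J$ of intervals with
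$$\|(P_{t_j}-P_{s_j})V_{s_j}U\|>\varepsilon':=\varepsilon/\ell .$$
Choose unit vectors $q_j\in\operatorname{Im}(P_{t_j}-P_{s_j})$ with $\|U^\top V_{s_j}^\top q_j\|>\varepsilon'$. They are orthonormal because the projectors are nested.

Write $\|X\|_4=\|X^\top X\|_F^{1/2}$ for the Schatten norm. Given $X=[x_1\cdots x_J]$, let $Y$ have columns $y_j=P_{s_j}x_j$. For $j\le k$, nesting gives $y_j^\top y_k=y_j^\top x_k$. Hence
$$\|Y\|_4^4\le2\|Y^\top X\|_F^2\le2\|Y\|_4^2\|X\|_4^2,\qquad\text{so}\qquad\|Y\|_4^2\le2\|X\|_4^2 .$$
The matrix $G$ with columns $V_{s_j}^\top q_j$ arises from $[q_1\cdots q_J]$ by left multiplications with contractions and at most $\ell$ operations $X\mapsto Y$. Thus $\|G\|_4^2\le2^\ell\sqrt J$, and
$$J\varepsilon'^2\le\operatorname{tr}(UU^\top GG^\top)\le\|UU^\top\|_F\|G\|_4^2\le2^\ell\sqrt{rJ}.$$
This gives $J\le4^\ell r/\varepsilon'^4$. ∎

## 4 From Subspaces to Feedback Gains

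The following law averages the robust gain of the similar system with the LQR gain of the current model. The weight of the latter is generated only by the angles above $\alpha$. We write $(\cdot)_+$ for the positive part of a symmetric matrix.

**Algorithm 1.** Solve (2) once and choose $\alpha\in(0,\alpha_q)$. At each time $i$:

1. Compute $K_i$ and $\Theta_i$ from $\mathcal H_i$, and the LQR gain $L_i$.
2. Put $E_i=[-\Theta_i\ \ I]Q_\perp$ and $W_i=E_i(K_iK_i^\top-\tan^2\alpha\,I)_+E_i^\top$.
3. Solve $Z_i=(A_i+B_iL_i)Z_i(A_i+B_iL_i)^\top+W_i$.
4. Apply $u(i)=F_ix(i)$, where $F_i=(\Sigma^0_{ux}+L_iZ_i)(\Sigma^0_{xx}+Z_i)^{-1}$.

The algorithm uses neither $r$ nor $\beta$, and it adds no excitation.

**Theorem 2 (Dimension-free transient).** *Let Assumption 1 hold with $\alpha<\alpha_q$. Then Algorithm 1 is well defined and satisfies (3), with $C$ and $\rho<1$ depending only on $\alpha,\beta,\alpha_q,\beta_*$. For each $\varepsilon>0$ we also have $J_\varepsilon(F)\le C_\varepsilon r$, with $C_\varepsilon$ depending only on these angles and $\varepsilon$.*

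*Proof.* Put $s=\sin\alpha_q$ and $c=\cos\alpha_q$. The matrix $[-\Theta_i\ \ I]$ annihilates $Q+Q_\perp K_i$, so $[-\Theta_i\ \ I]Q=-E_iK_i$. Therefore
$$I+\Theta_i\Theta_i^\top=E_i(I+K_iK_i^\top)E_i^\top,$$
which gives $E_iE_i^\top\succeq\cos^2\beta\,I$.

By (2), $\Psi(\Sigma^0)\succeq s^2Q_\perp Q_\perp^\top-c^2QQ^\top$. A congruence with $[-\Theta_i\ \ I]$ yields
$$\Sigma^0_{xx}-\Theta_i\Sigma^0\Theta_i^\top\succeq E_i(s^2I-c^2K_iK_i^\top)E_i^\top\succeq\eta I-W_i,\tag{5}$$
where $\eta=(s^2-c^2\tan^2\alpha)\cos^2\beta>0$.

Define $\Sigma_i=\Sigma^0+[I;L_i]Z_i[I;L_i]^\top$ and $Y_i=(\Sigma_i)_{xx}$. Adding the equation of step 3 to (5) gives $Y_i-\Theta_i\Sigma_i\Theta_i^\top\succeq\eta I$. In particular $Y_i\succeq\eta I$, and $F_i=(\Sigma_i)_{ux}Y_i^{-1}$ is defined. A Schur complement shows that $\Sigma_i\succeq[I;F_i]Y_i[I;F_i]^\top$, so
$$(A_i+B_iF_i)Y_i(A_i+B_iF_i)^\top\preceq Y_i-\eta I.\tag{6}$$

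By Lemma 4, $W$ is thin. The series $Z_i=\sum_t(A_i+B_iL_i)^tW_i\big((A_i+B_iL_i)^\top\big)^t$ converges uniformly by (4). Hence $\Sigma_i-\Sigma^0$ is thin, and in particular uniformly bounded. Theorem 1 bounds the jumps of $\Sigma_i$. It also bounds those of $F_i$, which is a uniformly Lipschitz function of $\Sigma_i$.

By Lemma 2, the true transition at time $k$ is a transition of the *next* model:
$$x(k+1)=G_kx(k),\qquad G_k=A_{k+1}+B_{k+1}F_k .$$
Apply (6) with $i=k+1$. There are uniform constants $\varepsilon>0$ and $\rho\in(0,1)$ such that, whenever $\Sigma_k$ and $\Sigma_{k+1}$ are within $\varepsilon$ of $\Sigma_j$,
$$G_kY_jG_k^\top\preceq Y_j-\tfrac\eta2I\preceq\rho^2Y_j .$$
Such a step contracts $\|Y_j^{-1/2}x\|$ by the factor $\rho$.

Let $k_0=0$, and let $k_{l+1}$ be the first $k>k_l$ with $\|\Sigma_k-\Sigma_{k_l}\|>\varepsilon$. This divides time into $O(r)+1$ intervals. Inside each, the state contracts at rate $\rho$ in a fixed norm that is uniformly equivalent to the Euclidean norm. Each step between intervals costs a uniformly bounded factor. Since $F_k$ is uniformly bounded, (3) follows. ∎

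**Corollary 1.** *Under the hypotheses of Theorem 2, $r$ in (3) may be replaced by the number of singular values of $\Theta_T-\Theta_S$ that exceed $\sin\alpha$. This number is at most*
$$\min\big\{\operatorname{rank}(\Theta_T-\Theta_S),\ \|\Theta_T-\Theta_S\|_F^2/\sin^2\alpha\big\}.$$

*Proof.* The outer factors in (F3) are contractions. ∎

## 5 A Sharp Counting Law

To discuss sharpness, we let the dimension grow. Fix a stabilizable *unit* $(A_S,B_S)$, and take $(A_S\otimes I_N,\,B_S\otimes I_N)$ as the similar system. Denote the corresponding classes by $\mathcal C_N$ and $\mathcal B_N$. Their members may couple the units arbitrarily.

The angle $\beta_*$ does not depend on $N$, because a vector of $\mathcal V$ splits into $N$ vectors of the same type. Neither does $\alpha_q$: use $\Sigma^0\otimes I_N$ in one direction and restriction to one unit in the other.

A *policy* is any deterministic rule that computes $u(k)$ from $x(0),\dots,x(k)$. Define the minimax peak and the *critical angle* by
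$$\Gamma(\alpha,\beta,r)=\sup_N\ \inf_{\text{policy}}\ \sup\big\{\|z(k)\|:\ \Theta_T\in\mathcal C_N(\alpha,\beta,r),\ \|x(0)\|\le1,\ k\ge0\big\},$$
$$\alpha_c=\sup\{\alpha<\beta_*:\ \Gamma(\alpha,\alpha,0)<\infty\}.$$
Theorem 2 gives $\alpha_q\le\alpha_c\le\beta_*$. The definition of $\alpha_c$ involves no exceptional angles. Nevertheless, it decides which angles have to be counted.

**Theorem 3 (Counting law).** *The following hold for every stabilizable unit.*

*(i) Let $0<\alpha<\alpha_c$ and $\alpha\le\beta<\beta_*$. For each $N$ there is a policy, not using $r$, that achieves (3) on $\mathcal C_N(\alpha,\beta,r)$. The constants $C$ and $\rho<1$ do not depend on $N$ or $r$.*

*(ii) Let $\alpha_c<\beta<\beta_*$. There is $\lambda>1$ such that $\Gamma(0,\beta,r)\ge\lambda^r$ for all $r$.*

*In particular, whenever $0<\alpha<\alpha_c<\beta<\beta_*$,*
$$\lambda^r\le\Gamma(\alpha,\beta,r)\le C^{\,r+1}\qquad(r\ge0).$$

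The proof uses two lemmas. They convert slack in the angle into decay and into tolerance of small errors.

**Lemma 5.** *Let $\alpha<\alpha'<\beta_*$. There are $\delta>0$ and $\lambda>1$, independent of $N$, with the following properties.*

*(i) Every matrix within $\delta$ of $\mathcal B_N(\alpha)$ lies in $\mathcal B_N(\alpha')$, and $\lambda\mathcal B_N(\alpha)\subseteq\mathcal B_N(\alpha')$.*

*(ii) Let $p\le\infty$. If a policy keeps $\|z(k)\|\le\Gamma$ for $k\le p$ on $\mathcal B_N(\alpha')$, then another keeps $\|z(k)\|\le\Gamma\lambda^{-k}$ for $k\le p$ on $\mathcal B_N(\alpha)$, from the same initial states.*

*Proof.* By (F1) and (F3), we may take $\delta=\sin\alpha'-\sin\alpha$. By Lemma 1, we may take $\lambda=1+\delta(\sin\beta_*-\sin\alpha)$. If $z(k)$ is a trajectory of $\Theta$, then $\lambda^kz(k)$ is a trajectory of $\lambda\Theta$. For (ii), feed $\lambda^kx(k)$ to the given policy and divide its output by $\lambda^k$. ∎

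**Lemma 6.** *Let $\alpha<\alpha_c$. There are $p$, $C_0$ and $\varepsilon_0>0$, independent of $N$, and for each $N$ a policy whose inputs always have norm at most $C_0$, with the following property. If $\Theta\in\mathcal B_N(\alpha)$, $\|x(0)\|\le1$, and*
$$x(t+1)=\Theta z(t)+e(t),\qquad\|e(t)\|\le\varepsilon_0\quad(0\le t<p),$$
*then $\|x(p)\|\le1/2$.*

*Proof.* See Appendix A.2. ∎

*Proof of Theorem 3(i).* Clip the singular values of $K_i$ at $\tan\alpha$:
$$\bar K_i=K_i-f(K_iK_i^\top)K_i,\qquad f(t)=(1-\tan\alpha/\sqrt t)_+,\quad f(0)=0.$$
Let $\bar\Theta_i\in\mathcal B_N(\alpha)$ be the system represented by $\bar K_i$, and put $D_i=\Theta_i-\bar\Theta_i$. The family $K_i-\bar K_i$ is thin by Lemma 4. By Lemma 1(i) and the identity $H^{-1}-\bar H^{-1}=H^{-1}(\bar H-H)\bar H^{-1}$, so is $D_i$. Hence, for each $s\ge0$, the family
$$G_i^{(s)}=[I;L_i](A_i+B_iL_i)^sD_i$$
is thin. The upper block of $G_i^{(0)}$ is $D_i$, and that of $G_i^{(s+1)}$ is $\Theta_iG_i^{(s)}$.

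*The policy.* Divide time into windows of $q$ blocks of length $p$, with $q$ to be chosen. Consider the window from $k$ to $j=k+qp$. If $x(k)=0$, apply zero input. Otherwise, scale all signals so that $\|x(k)\|=1$. Starting from $\xi(0)=0$, set
$$\bar x(t)=x(k+t)-\xi(t),\qquad u(k+t)=\bar u(t)+L_k\xi(t),$$
$$\xi(t+1)=(A_k+B_kL_k)\xi(t)+D_k\bar z(t),\qquad\bar z=(\bar x,\bar u).$$
In block $l=0,\dots,q-1$, obtain $\bar u$ by restarting the policy of Lemma 6, feeding it $2^l\bar x$, and multiplying its output by $2^{-l}$.

The input $\bar u$ and all the matrices involved are uniformly bounded. So all signals in any window, including $x(j)$, are bounded by a constant $C_q\ge1$.

*Good windows.* Lemma 2 gives $x(k+t+1)=\Theta_jz(k+t)$ for $t<qp$. Subtracting the equation for $\xi$ gives $\bar x(t+1)=\bar\Theta_j\bar z(t)+e(t)$, where
$$e(t)=(D_j-D_k)\bar z(t)+\sum_{s<t}(\Theta_j-\Theta_k)G_k^{(s)}\bar z(t-1-s).$$
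Call the window *good* if $\|G_j^{(s)}-G_k^{(s)}\|\le\varepsilon$ for all $s\le qp$. Since
$$(\Theta_j-\Theta_k)G_k^{(s)}=\big(\Theta_jG_j^{(s)}-\Theta_kG_k^{(s)}\big)-\Theta_j\big(G_j^{(s)}-G_k^{(s)}\big),$$
a good window has $\|e(t)\|\le qp(1+1/\mu)C_q\varepsilon$. Choose $\varepsilon=\varepsilon(q)$ so that this is at most $2^{-q}\varepsilon_0$.

Lemma 6 now gives $\|\bar x(lp)\|\le2^{-l}$ for $l\le q$, by induction. Hence $\|\bar z(t)\|\le C_12^{-t/p}$, with $C_1$ independent of $q$. By (4),
$$\|x(j)\|\le2^{-q}+\frac{2C_1\sqrt\kappa}{\mu}\sum_{t<qp}(1-1/\kappa)^{(qp-1-t)/2}\,2^{-t/p}.$$
The right side tends to zero as $q\to\infty$. Fix $q$ so that it is at most $1/2$.

*Counting.* By Theorem 1, at most $\sum_{s\le qp}J_\varepsilon(G^{(s)})=O(r)$ windows are not good. Each of them multiplies the state norm by at most $C_q$, and every other window at least halves it. This proves (3). ∎

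*Proof of Theorem 3(ii).* Choose $\alpha\in(\alpha_c,\beta)$, and let $\lambda$ be given by Lemma 5 for the pair $(\alpha,\beta)$. The case $r=0$ is trivial. Suppose that $\Gamma(0,\beta,r)<\Gamma<\lambda^r$ for some $r\ge1$. For each $N$, take a policy with peak at most $\Gamma$ on $\mathcal C_N(0,\beta,r)$.

Run this policy on an arbitrary $\Theta_T\in\mathcal B_N(\beta)$. By Lemma 2, the incremental model $\Theta_r$ lies in $\mathcal C_N(0,\beta,r)$ and produces the same $z(0),\dots,z(r)$. Hence $\|z(k)\|\le\Gamma$ for $k\le r$ on the whole ball.

Lemma 5 then gives a policy on $\mathcal B_N(\alpha)$ with $\|z(k)\|\le\Gamma$ for $k\le r$ and $\|x(r)\|\le1$. Restarting it every $r$ steps yields $\Gamma(\alpha,\alpha,0)\le\Gamma$. This contradicts $\alpha>\alpha_c$. ∎

The policy in part (i) uses a subroutine that comes from the definition of $\alpha_c$, so it is not explicit. For units with scalar state, Algorithm 1 already covers the whole range.

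**Theorem 4 (Scalar units).** *If the stabilizable unit has one state and any number of inputs, then $\alpha_c=\alpha_q$.*

*Proof.* See Appendix A.3. ∎

## 6 Illustrative Examples

**Example 2 (Thirty degrees).** Take the unit $x^+=u$. The normal of $\mathcal S$ is $(0,-1,1)/\sqrt2$. Its least angles with the two types of vectors in $\mathcal V$ are $45^\circ$ and $60^\circ$, so $\beta_*=45^\circ$.

In (2), the choice $\Sigma=\operatorname{diag}(3/4,0)$ gives the eigenvalues $1/4,\ 1/4,\ 3/2$. For any $\Sigma\succeq0$, the values of the quadratic form at $(1,0,0)$ and $(0,-2,1)$ add up to at most $3/2$, while the squared norms add up to $6$. Hence $\alpha_q=\alpha_c=30^\circ$.

Thus any number of principal angles of at most $29^\circ$ can be tolerated with a bounded peak. If $r$ of them may reach $31^\circ$, the minimax peak is $e^{\Theta(r)}$, and Algorithm 1 attains this order in the exponent.

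The bound does not come from fast convergence of the models. Let the true system be $x^+=\frac14Ux+u$, where $U$ is the cyclic shift of $\mathbb R^N$. Take $x(0)=e_1$ and $\alpha=29^\circ$. Then $r=0$ and, with the maximizer above, $F_i=0$ for all $i$. Yet $\|K_i-K_{i-1}\|=1/\sqrt{33}$ for each $i=1,\dots,N$. □

**Example 3 (The critical angle can exceed the margin).** Let
$$A_S=\begin{bmatrix}a&1\\0&a\end{bmatrix},\qquad B_S=\begin{bmatrix}0\\1/a\end{bmatrix},\qquad a\to\infty.$$

First we bound $\alpha_q$. Put $s=\sin\alpha_q$. By (5) with $i=0$,
$$Y_0-(A_S+B_SF_0)Y_0(A_S+B_SF_0)^\top\succeq s^2A_SA_S^\top\succeq s^2a^2e_1e_1^\top.$$
Also $F_0Y_0F_0^\top\le\Sigma^0_{uu}\le1$. So the nominal response to $x(0)=ae_1$ under $F_0$ has $\sum_tu(t)^2\le s^{-2}$. This response is bounded, so $x(0)=-\sum_tA_S^{-t-1}B_Su(t)$. Multiplying by $[1\ \ 1/a]$ gives $a=\sum_tt\,a^{-t-3}u(t)$. Hence $\alpha_q=O(a^{-5})$.

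Next we bound $\beta_*$. For $v=(y,0,-\zeta y)$,
$$[I;\Theta_S]^\top v=\big((1-\zeta a)y_1,\ (1-\zeta a)y_2-\zeta y_1,\ -\zeta y_2/a\big).$$
Solve for $y$ from the first two entries if $|1-\zeta a|\ge1/2$, and from the last two otherwise. This gives $\|y\|=O(a^3)\|[I;\Theta_S]^\top v\|$. For $v=(z,0)$ we have $[I;\Theta_S]^\top v=z$. Since $\|\Theta_S\|=O(a)$, it follows that $\beta_*>ca^{-4}$ for a small constant $c>0$.

Finally, let $\alpha=ca^{-4}$. A system in $\mathcal B_N(\alpha)$ obeys $x(i)=\Theta_Sz(i-1)+\Delta h_i$, where $\Delta$ is $[-\Theta_S\ \ I]$ times the projector onto $\mathcal T$. Thus $\|\Delta\|=O(a\alpha)$. From a unit state $x(0)=(x_1,x_2)$, apply the nominal deadbeat inputs
$$u(0)=-a^3x_1-2a^2x_2,\qquad u(1)=-au(0)-a^3x_2 .$$
Then $x(2)=(A_S-aI)\Delta h_1+\Delta(ah_1+h_2)$. Here $\|h_1\|=O(a^3)$, $\|x(1)\|=O(a^2)$ and $\|ah_1+h_2\|\le O(a^3)+\|x(2)\|$. So $\|x(2)\|=O(c)\le1/2$ if $c$ is small. Repeating the maneuver shows that $\alpha_c\ge ca^{-4}$.

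Thus $\alpha_c/\alpha_q$ is unbounded, and Theorem 3(i) is not contained in Theorem 2. The mechanism is the known advantage of periodic control against time-invariant uncertainty [15]. □

## 7 Conclusion and Future Work

Within the stabilizability angle, and for noise-free state measurements, the transient of transfer control is governed by the number of large principal angles. The incremental subspaces of [1] lead to policies that attain the optimal order in the exponent for networks of identical units.

Our constants come from polynomial approximation and are very large, and the bases of the upper and lower bounds do not match. The lower bound covers deterministic policies only. We have computed $\alpha_c$ only for units with scalar state, and have not treated angles exactly equal to it. These points, and noisy data, are left open here.

## A Appendix

### A.1 Proof of Lemma 1

Let $\Pi$ be the orthogonal projector onto $\operatorname{Im}(Q+Q_\perp K)$. By (F1), every basis matrix $H$ of this subspace with $H^\top H\succeq I$ satisfies
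$$\|H^\top v\|\ge\|\Pi v\|\ge\mu\|v\|\qquad(v\in\mathcal V).$$
Take $v=(z,0)$. The choice $H=Q+Q_\perp K$ gives $\|(H^-)^{-1}\|\le1/\mu$, and an orthonormal $H$ gives $\|\Theta\|\le1/\mu$. This proves (i).

Now take $H=[I;\Theta]$ and $v=(y,0,-\zeta y)$. This shows that $[I\ \ 0]-\zeta\Theta$ has least singular value at least $\mu$ on the closed unit disc. Put $\varrho=1+\mu^2/2$ and $G(\zeta)=[I\ \ 0]-\varrho\zeta\Theta$. Then $\|G(\zeta)^*y\|\ge\frac\mu2\|y\|$ on the disc.

Let $p=\lceil18/\mu^4\rceil$, and give the disc the measure $\frac p\pi(1-|\zeta|^2)^{p-1}dA$. An analytic vector function $f=\sum_tf_t\zeta^t$ has squared $L^2$ norm $\sum_t\|f_t\|^2/\binom{t+p}{p}$. Let $\mathsf P$ be the orthogonal projector onto the analytic functions.

On these functions, multiplication by $\zeta$ is a weighted shift $\mathsf s$ with squared weights $\frac{t+1}{t+p+1}$, $t\ge0$. The first of these numbers and all their successive differences are at most $\frac1{p+1}$. So, for analytic $g$,
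$$\|(I-\mathsf P)\bar\zeta g\|^2=\|\mathsf sg\|^2-\|\mathsf s^*g\|^2\le\frac{\|g\|^2}{p+1}.$$
The adjoint of multiplication by $G$ is $g\mapsto\mathsf PG^*g$, and
$$\|\mathsf PG^*g\|^2=\|G^*g\|^2-\varrho^2\|(I-\mathsf P)\bar\zeta\Theta^\top g\|^2\ge\Big(\frac{\mu^2}4-\frac{\varrho^2}{\mu^2(p+1)}\Big)\|g\|^2\ge\frac{\mu^2}8\|g\|^2.$$
Hence, for each $x_0\in\mathbb R^n$, there is an analytic $f$ with $Gf=x_0$ and $\|f\|^2\le8\|x_0\|^2/\mu^2$.

Comparing coefficients shows that $z(t)=\varrho^{-t}\operatorname{Re}f_t$ is a trajectory of $\Theta$ starting at $x_0$. Its cost $\sum_t\|z(t)\|^2$ is at most $\kappa\|x_0\|^2$, where
$$\kappa=\frac8{\mu^2}\sup_t\ \varrho^{-2t}\binom{t+p}{p}<\infty.$$
Thus $I\preceq X\preceq\kappa I$. The Riccati equation gives $(A+BL)^\top X(A+BL)\preceq X-I\preceq(1-1/\kappa)X$, which implies (4). ∎

### A.2 Proof of Lemma 6

The idea is to append simulated units with well-conditioned data, so that any small errors become a constant linear coupling.

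Choose $\alpha<\alpha'<\alpha''<\alpha_c$. Apply Lemma 5 to $(\alpha',\alpha'')$ and scale the signals. We obtain $p$ and $C_0$, independent of $N$, and policies $\pi_N$ that give $\|u(t)\|\le C_0$ and $\|x(p)\|\le1/2$ on $\mathcal B_N(\alpha')$ whenever $\|x(0)\|\le2$. On all other histories, replace any input of norm above $C_0$ by zero. Let $\delta$ be given by Lemma 5 for $(\alpha,\alpha')$, and put $\delta'=\delta/(2p)$.

Append $p+1$ simulated units with state $y$, input $v$ and $w=(y,v)$, where $\|y(0)\|=1$. Let $\pi_{N+p+1}$ compute $(u,v)$ from the history of $(x,y)$. Let $\Xi_0$ be the nominal matrix of the simulated units.

At time $t<p$, let $g_t$ be the component of $w(t)$ orthogonal to $w(0),\dots,w(t-1)$. Choose a unit vector $f_t$ orthogonal to $y(0),\dots,y(t)$, with $f_t^\top\Xi_tw(t)\ge0$. Set
$$\Xi_{t+1}=\Xi_t+\delta'f_tg_t^\top/\|g_t\|,\qquad y(t+1)=\Xi_{t+1}w(t).$$
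The unit vector $(f_t,0)$ is orthogonal to $w(0),\dots,w(t)$, so $\|g_{t+1}\|\ge f_t^\top y(t+1)\ge\delta'\|g_t\|$. Hence $\|g_t\|\ge\delta'^{\,t}$, and the construction is well defined. Moreover $y(t+1)=\Xi_pw(t)$ for all $t<p$, and $\|\Xi_p-\Xi_0\|\le\delta/2$.

The matrix $W=[w(0)\cdots w(p-1)]$ is bounded independently of $N$ and of the errors, and $\det W^\top W=\prod_t\|g_t\|^2$. So its left inverse satisfies $\|W^\dagger\|\le C'$ for a constant $C'$. Put $E=[e(0)\cdots e(p-1)]$. Then
$$\begin{bmatrix}x(t+1)\\y(t+1)\end{bmatrix}=\begin{bmatrix}\Theta&EW^\dagger\\0&\Xi_p\end{bmatrix}\begin{bmatrix}z(t)\\w(t)\end{bmatrix}\qquad(t<p).$$
Take $\varepsilon_0=\delta/(2C'\sqrt p)$. After reordering coordinates, this matrix is within $\delta$ of $\Theta\oplus\Xi_0\in\mathcal B_{N+p+1}(\alpha)$, so it lies in $\mathcal B_{N+p+1}(\alpha')$. The guarantee of $\pi_{N+p+1}$ gives $\|x(p)\|\le1/2$. ∎

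### A.3 Proof of Theorem 4

It suffices to show that $\Gamma(\alpha,\alpha,0)=\infty$ whenever $\alpha_q<\alpha<\beta_*$. We regard $z$ as a list of $m+1$ vectors in $\mathbb R^N$. Matrices belonging to the unit act on the list index.

*Description of the ball.* Put $\sigma^2=(1+\|\Theta_S\|^2)\sin^2\alpha$. The vectors $(z,0)\in\mathcal V$ show that $\sigma<1$. A system lies in $\mathcal B_N(\alpha)$ exactly when
$$\|\Theta z-\Theta_Sz\|^2\le\sigma^2(\|z\|^2+\|\Theta z\|^2)\quad\text{for all }z.$$
Completing the square gives $\mathcal B_N(\alpha)=\{\Theta_c+\Delta R:\|\Delta\|\le1\}$, where
$$\Theta_c=\frac{\Theta_S}{1-\sigma^2},\qquad R=\Big(\frac{\sigma^2}{1-\sigma^2}I+\sigma^2\Theta_c^\top\Theta_c\Big)^{1/2}.$$

*A dual certificate.* With $\phi=(1,f)$, define
$$\gamma=\min_{f\in\mathbb R^m}\ \max_{\Theta\in\mathcal B_1(\alpha)}|\Theta\phi|=\min_f\ \max_{|\zeta|\le1,\ \|y\|\le1}(\zeta\Theta_c+y^\top R)\phi,$$
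where $\zeta$ and $y$ are real. By Lemma 3, the corresponding number for any radius in $(\alpha_q,\alpha)$ is at least $1$. Lemma 5(i) then gives $\gamma>1$.

By the minimax theorem, there are $|\zeta|\le1$ and $\|y\|\le1$ with
$$\zeta\Theta_c+y^\top R=[\gamma\ \ 0].\tag{7}$$
We may assume that $\zeta\ne0$. Indeed, shrink $(\zeta,y,\gamma)$ slightly, keeping $\gamma>1$, and then perturb $\zeta$, adjusting $y$ through the invertible matrix $R$. Put $\omega=\zeta/\gamma$, so that $0<|\omega|<1$.

*The adversary.* Suppose that for every $N$ some policy has peak at most $\Gamma$ on $\mathcal B_N(\alpha)$. Fix $p$, take $N>p(m+2)$, and let $x(0)=f_0$ be a unit vector.

At time $k<p$, put $v(k)=Rz(k)$. Let $q_k$ be its normalized component orthogonal to $v(0),\dots,v(k-1)$, or zero if that component vanishes. Choose a unit vector $f_{k+1}\in\mathbb R^N$ orthogonal to $f_0,\dots,f_k$ and to all entries of the lists $z(0),\dots,z(k)$. Let
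$$\Delta=\sum_{k<p}f_{k+1}q_k^\top,\qquad x(k+1)=\Theta_cz(k)+\Delta v(k).$$
The vector $\Delta v(k)$ involves only terms already chosen, and $\|\Delta\|\le1$. So this is a run of the policy on a fixed member of $\mathcal B_N(\alpha)$.

By (7), $\gamma x(k)-\zeta x(k+1)=y^\top v(k)-\zeta\Delta v(k)$. Multiply by $\omega^k$ and sum over $k<p$. With $\hat v=\sum_{k<p}\omega^kv(k)$, we obtain
$$\gamma f_0-\gamma\omega^px(p)=y^\top\hat v-\zeta\Delta\hat v.\tag{8}$$

Let $\Pi_j$ project each entry orthogonally onto $\langle f_j,\dots,f_p\rangle$, and put $a_j=\|\Pi_j\hat v\|$. For $k<j$, $\Pi_j$ annihilates $v(k)$ and $q_k$. Therefore, for $j<p$,
$$a_j\le\frac{\|R\|\Gamma|\omega|^j}{1-|\omega|},\qquad a_j^2\le\sum_{k\ge j}(q_k^\top\hat v)^2=\|\Pi_{j+1}\Delta\hat v\|^2 .$$
Applying $f_0^\top$ and $\Pi_{j+1}$ to (8) gives, respectively,
$$a_0\ge\gamma-\gamma\Gamma|\omega|^p,\qquad a_{j+1}\ge|\zeta|a_j-\gamma\Gamma|\omega|^p .$$
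Hence, for all $p>j$,
$$\gamma|\zeta|^j-(j+1)\gamma\Gamma|\omega|^p\le\frac{\|R\|\Gamma|\omega|^j}{1-|\omega|}.$$
Letting $p\to\infty$ gives $\gamma^{j+1}\le\|R\|\Gamma/(1-|\omega|)$ for every $j$. This is impossible, since $\gamma>1$. ∎
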